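\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hG}{\widehat G}
\newcommand{\hC}{\widehat C}

\begin{document}

\title{A One-Step Proof of the Explicit Riccati Solution for Sender--Receiver Transportation Control on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted linear-quadratic control of a transportation network with unit delays, unit storage weights, and no input penalty. The network is a tree whose edges may point in either direction. Hansson and L\"ofberg found a closed formula for the stabilizing solution of the reduced Riccati equation of this problem, and proved it by constructing an optimal trajectory over the infinite horizon. We give a shorter, self-contained proof that looks at a single time step. When the edges are redirected to suitable aggregate nodes, the tree falls apart into a forest, and the minimization in the Riccati equation becomes one elementary averaging problem on each of its trees. The same forest shows that every closed-loop eigenvalue is either zero or the square root of the discount factor. It also determines exactly which entries in the edge columns of the sparse feedback factor are nonzero.
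\end{abstract}

\section{Introduction}

This paper concerns the discrete-time algebraic Riccati equation (DARE) of a linear-quadratic (LQ) transportation problem. A commodity is held at the vertices of a directed graph and shipped along its edges, and each shipment arrives one time step after it leaves. Models of this kind are used for supply chains and irrigation canals. Their optimal gains are in general dense, so an explicit Riccati solution is valuable: it shows how the controller can be evaluated using the graph.

The work nearest to ours is that of Hansson and L\"ofberg~\cite{HL}. For an arbitrarily oriented tree, they reduce the DARE to an equation of the dimension of the storage state and solve that equation in closed form~\cite[Theorem~2]{HL}. From the formula they obtain a sparse right-inverse (RI) factorization of the gain. Earlier, Heyden, Pates, and Rantzer found structured solutions on directed paths~\cite{HPR18,HPR21}. The argument in~\cite{HPR21} uses time-shifted sums of storage levels, in which the internal shipments cancel. Adlercreutz and Pates~\cite{AP} obtain sparse factorizations of the gain on trees by a Cholesky algorithm for matrices of shift operators.

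The proof in~\cite{HL}, the only one we know for general trees, works with whole trajectories. It partitions all vertex--time pairs into infinitely many groups, proves a conservation law and a lower bound for each group, and constructs an input sequence that meets all the bounds at once. It then passes from the value function to the DARE. Stability needs a Lyapunov identity and a rank lemma for a matrix pencil, and the solution is identified through a general theorem on semidefinite DAREs.

We instead substitute the formula into the one-step minimization that defines the DARE. The objective is then a weighted sum of squares on the nodes of a forest, and the first-order conditions give its minimum at once. There is no infinite series, no input sequence to construct, and no appeal to Riccati existence theory.

The paper contributes the following.
\begin{itemize}
\item For every orientation of a tree, we prove the formula of~\cite{HL} from one elementary lemma about the graph.
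\item We obtain stability from the nilpotency of a single matrix, which also locates all closed-loop eigenvalues.
\item We recover the solution of the full DARE and the RI factorization, and sharpen the support bound of~\cite{HL} to an exact description of the edge columns.
\end{itemize}

The formula, the height components, the reduction, and the RI factors are due to Hansson and L\"ofberg. Their proof also contains the decomposition of a component that we call its block. The weighted averaging of a conserved total appears in both~\cite{HPR21} and~\cite{HL}, where it is applied to time-shifted sums. What is added here is the forest, on which a single time step suffices.

\paragraph*{Notation}
We write $\ones$ for an all-ones vector and $\hat e_i$ for a standard basis vector. A vertex set $\Omega$ has indicator vector $\xi_\Omega$ and induces the subgraph $G[\Omega]$. Connectedness, trees, and forests always refer to the underlying undirected graph. A column of an incidence matrix has $-1$ at the tail of its edge and $+1$ at the head. The incidence matrix of a forest has full column rank, because the support of a nonzero edge vector has a leaf, and the net inflow at that leaf is nonzero.

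\section{Transportation linear-quadratic problem}

This section recalls the model of~\cite{HL}.

Let $G=(V,E)$ be a directed graph with $N$ vertices and $m$ edges. Edge $e$ runs from its sender $s_e$ to its receiver $t_e$. Column $e$ of $S\in\R^{N\times m}$ is $\hat e_{s_e}$, column $e$ of $R\in\R^{N\times m}$ is $\hat e_{t_e}$, and $C=R-S$ is the incidence matrix. In particular, $\ones^\top C=0$.

The state $x_k\in\R^{N+m}$ lists the storage levels followed by the amounts in transit, and $u_k\in\R^m$ lists the new shipments. Fix a discount factor $0<\beta<1$ and put $r=\sqrt\beta$. With the discount scaled into the variables, the task is to minimize $\sum_{k\ge0}x_k^\top Qx_k$ subject to $x_{k+1}=Ax_k+Bu_k$, where
\begin{equation}\label{eq:data}
A=r\begin{bmatrix}I&R\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}-S\\I\end{bmatrix},\quad
Q=\begin{bmatrix}I&0\\0&0\end{bmatrix}.
\end{equation}

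\begin{assumption}\label{ass:tree}
$G$ is a tree, with any orientation of its edges.
\end{assumption}

The case $N=1$ is allowed, with the usual conventions for empty matrices. All proofs are given in the appendix.

\section{DARE}

We state the full equation and its reduced form. The reduced form is solved first, and the full solution is derived from it.

The DARE for \eqref{eq:data} is
\begin{equation}\label{eq:full}
P=Q+A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA.
\end{equation}
Its gain is $K=(B^\top PB)^{-1}B^\top PA$. For a symmetric $X\in\R^{N\times N}$, put
\begin{equation}\label{eq:DM}
D_X=S^\top S+\beta C^\top XC,\qquad M_X=-S+\beta XC.
\end{equation}
The reduced DARE of~\cite{HL} and its closed-loop matrix are
\begin{align}
X&=I+\beta X-M_XD_X^{-1}M_X^\top,\label{eq:reduced}\\
A_X&=r(I-CD_X^{-1}M_X^\top).\label{eq:closed}
\end{align}
By a solution of \eqref{eq:full} or \eqref{eq:reduced} we mean a symmetric matrix for which the inverse exists and the equation holds. A solution is \emph{stabilizing} if $A-BK$, respectively $A_X$, has spectral radius below one.

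\section{Sender--receiver Riccati solution}

We state the formula, introduce the forest that proves it, and then turn to the feedback factors.

\subsection{Explicit reduced solution}

A tree has exactly one integer function $h$ on its vertices with
\begin{equation}\label{eq:height}
h(t_e)=h(s_e)+1\quad(e\in E),\qquad \min_{v\in V}h(v)=0.
\end{equation}
Indeed, the value at one vertex determines all others along the unique paths from it, and the minimum fixes the additive constant. Let $h_{\max}$ be the largest height.

For $a\ge0$, let $V_a=\{v:h(v)\ge a\}$, and let $\cC_a$ be the set of connected components of $G[V_a]$. These are the \emph{height components of level $a$}. Each is regarded as labeled by its level, and has the coefficient
\begin{equation}\label{eq:kappa}
\kappa_\Omega=\Bigl(\sum_{v\in\Omega}\beta^{a-h(v)}\Bigr)^{-1},\qquad \Omega\in\cC_a.
\end{equation}
Write $\cC$ for the set of all height components and $\cC_+$ for those of positive level. The only component of level zero is $V$.

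\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:tree}, the reduced DARE \eqref{eq:reduced} has exactly one stabilizing solution, namely
\begin{equation}\label{eq:H}
H=q_0\ones\ones^\top+\sum_{\Gamma\in\cC_+}\kappa_\Gamma\,\xi_\Gamma\xi_\Gamma^\top,
\qquad q_0=\frac{\kappa_V}{1-\beta}.
\end{equation}
All coefficients in \eqref{eq:H} are positive, so $H\succeq0$. Furthermore, $D_H\succ0$ and
\begin{equation}\label{eq:poly}
A_H^{h_{\max}}(A_H-rI)=0.
\end{equation}
\end{theorem}

Formula \eqref{eq:H} is~\cite[Theorem~2]{HL}. Identity \eqref{eq:poly} is an addition, and says that $A_H$ has no eigenvalues other than $0$ and $r$. From now on, $D=D_H$ and $M=M_H$.

\subsection{Splitting the tree}

In one time step, a shipment changes two terms of the cost: the present cost of its sender, and the future cost of the component that it enters. The next definition makes these two terms the endpoints of the edge.

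\begin{definition}\label{def:split}
The \emph{split graph} $\hG$ has the node set $\cN=V\sqcup\cC_+$. For each $e\in E$ it has an edge, also called $e$, from $s_e$ to the component $\Gamma_e$ of level $h(t_e)$ that contains $t_e$. Its incidence matrix is $\hC$. A node $v\in V$ is given the vector $\xi_v=\hat e_v$ and the weight $\omega_v=1$. A node $\Gamma\in\cC_+$ is given the vector $\xi_\Gamma$ and the weight $\omega_\Gamma=\beta\kappa_\Gamma$. The \emph{block} of $\Omega\in\cC_a$ is
\[
\cN_\Omega=\{v\in\Omega:h(v)=a\}\sqcup\{\Gamma\in\cC_{a+1}:\Gamma\subseteq\Omega\}.
\]
\end{definition}

A vertex $v$ and a component $\{v\}$ count as different nodes.

\begin{lemma}\label{lem:split}
Under Assumption~\ref{ass:tree}, the following hold.
\begin{enumerate}
\item[(i)] The blocks partition $\cN$, and every $\Omega\in\cC$ satisfies
\begin{equation}\label{eq:sums}
\sum_{i\in\cN_\Omega}\xi_i=\xi_\Omega,\qquad
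\sum_{i\in\cN_\Omega}\frac1{\omega_i}=\frac1{\kappa_\Omega}.
\end{equation}
\item[(ii)] $\hG$ is a forest, and the node sets of its trees are the blocks. Edge $e$ lies in the block of a component of level $h(s_e)$.
\item[(iii)] Row $v\in V$ of $\hC$ is $-\xi_v^\top S$, and row $\Gamma\in\cC_+$ is $\xi_\Gamma^\top C$.
\end{enumerate}
\end{lemma}

\subsection{A five-storage example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1cm,y=1cm,
 vertex/.style={circle,draw,minimum size=6mm,inner sep=0pt,font=\small},
 comp/.style={rectangle,draw,minimum size=6mm,inner sep=1pt,font=\small},
 arc/.style={-{Latex[length=2mm]},semithick}]
\node[font=\small] at (0,2.7) {(a) The tree $G$};
\node[vertex] (a1) at (-1.3,0) {1};
\node[vertex] (a2) at (-0.65,1) {2};
\node[vertex] (a3) at (0,2) {3};
\node[vertex] (a4) at (0.65,1) {4};
\node[vertex] (a5) at (1.3,0) {5};
\draw[arc] (a1)--(a2); \draw[arc] (a2)--(a3);
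\draw[arc] (a5)--(a4); \draw[arc] (a4)--(a3);
\begin{scope}[xshift=4.3cm]
\node[font=\small] at (0,2.7) {(b) The forest $\hG$};
\node[vertex] (b1) at (-1.3,0) {1};
\node[comp] (g1) at (0,0) {$\Gamma'$};
\node[vertex] (b5) at (1.3,0) {5};
\node[vertex] (b2) at (-1.3,1) {2};
\node[comp] (g2) at (0,1) {$\Gamma''$};
\node[vertex] (b4) at (1.3,1) {4};
\node[vertex] (b3) at (0,2) {3};
\draw[arc] (b1)--(g1); \draw[arc] (b5)--(g1);
\draw[arc] (b2)--(g2); \draw[arc] (b4)--(g2);
\end{scope}
\end{tikzpicture}
\caption{A tree and its split graph, with $\Gamma'=\{2,3,4\}$ and $\Gamma''=\{3\}$. From bottom to top, the rows in (b) are the blocks of $V$, $\Gamma'$, and $\Gamma''$.}
\label{fig:example}
\end{figure}

The tree in Fig.~\ref{fig:example} has heights $(0,1,2,1,0)$, and its components of positive level are $\Gamma'$ and $\Gamma''$. Take $\beta=1/2$. Reading \eqref{eq:sums} from the top block downward gives
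\[
\frac1{\kappa_{\Gamma''}}=1,\quad
\frac1{\kappa_{\Gamma'}}=1+2+1,\quad
\frac1{\kappa_V}=1+8+1.
\]
Hence $H=\frac15\ones\ones^\top+\frac14\xi_{\Gamma'}\xi_{\Gamma'}^\top+\xi_{\Gamma''}\xi_{\Gamma''}^\top$. Each of the three trees in Fig.~\ref{fig:example}(b) accounts for one of these terms.

\subsection{Full solution and RI support}

The remaining statements are consequences of Theorem~\ref{thm:main} and are not used in its proof. Put $L=[I\ \ R]$, $F=-rD^{-1}M^\top$, and $Z=[C\ \ \ones]$. The RI factors of~\cite{HL} are
\[
Y=\begin{bmatrix}Z&-R\\0&I\end{bmatrix},\qquad U=\begin{bmatrix}FZ&0\end{bmatrix}.
\]

\begin{corollary}\label{cor:full}
Under Assumption~\ref{ass:tree}, the unique stabilizing solution of \eqref{eq:full} is $P=Q+\beta L^\top HL\succeq0$. The matrix $Y$ is nonsingular, and $K=-FL=-UY^{-1}$.
\end{corollary}

This recovers~\cite[Theorem~1 and Proposition~1]{HL}. The edge columns of $U$ form the matrix $FC$, whose support can be read from the forest.

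\begin{proposition}\label{prop:support}
Under Assumption~\ref{ass:tree}, $(FC)_{ef}\ne0$ if and only if $e=f$ or $e$ is an edge of the tree of $\hG$ that contains the node $t_f\in V$.
\end{proposition}

This implies the Boolean bound $P_D^*P_G$ of~\cite[Proposition~2]{HL}. In the notation used there, $P_D^*(e,g)=1$ means that $e$ and $g$ lie in the same tree of $\hG$, and $P_G(g,f)=1$ holds whenever $g=f$ or $s_g=t_f$. Proposition~\ref{prop:support} supplies such an edge $g$ for every nonzero entry $(FC)_{ef}$.

Let $m(v)$ count the edges in the tree of $\hG$ containing $v$. Allowing $m$ nonzeros in the column $F\ones$, we find that $U$ has at most $2m+\sum_{f\in E}m(t_f)$ nonzero entries. For the five networks in~\cite[Table~I]{HL}, this gives $8$, $57$, $11$, $8$, and $12$, which are the actual counts reported there. The Boolean bound gives $8$, $99$, $13$, $20$, and $16$.

\section{Conclusions}

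On an arbitrarily oriented tree, the Hansson--L\"ofberg formula can be verified in one time step. The split graph separates that step into independent averaging problems, one for each rank-one term of the formula. It also yields stability and the support of the edge columns of the RI input factor. The separation relies on the absence of an input penalty, and we make no claim about penalized inputs or graphs with cycles.

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:split}]
(i) A vertex $v$ belongs to exactly one component of level $h(v)$. A component of level $a+1$ is a connected subset of $V_a$, so it lies in exactly one component of level $a$. Thus the blocks partition $\cN$. Reading vertices as singletons, each $\Omega\in\cC_a$ is the disjoint union of the members of its block. Each member $i$ has $1/\omega_i=\sum_{v\in i}\beta^{a-h(v)}$ by \eqref{eq:kappa}. These two facts give \eqref{eq:sums}.

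(ii) Let $\Omega\in\cC_a$. If $s_e\in\Omega$ and $h(s_e)=a$, then $t_e\in\Omega$, so both $s_e$ and $\Gamma_e$ belong to $\cN_\Omega$. Every edge of $\hG$ arises in this way for exactly one $\Omega$. Each other edge of $G[\Omega]$ has both ends in $V_{a+1}$, and so lies inside some $\Gamma\in\cN_\Omega$. The part of $\hG$ on $\cN_\Omega$ is therefore the tree $G[\Omega]$ with the disjoint subtrees $G[\Gamma]$ contracted to points. This is again a tree.

(iii) The vertex rows are immediate from Definition~\ref{def:split}. If exactly one end of $e$ lies in $\Gamma\in\cC_a$, the other end is outside $V_a$, since $\Gamma$ is a component. By \eqref{eq:height}, the end in $\Gamma$ is then $t_e$ and has height $a$, so $\Gamma=\Gamma_e$. Conversely, $\Gamma_e$ contains $t_e$ but not $s_e$. Hence entry $e$ of $\xi_\Gamma^\top C$ is $1$ if $\Gamma=\Gamma_e$ and $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
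The coefficients in \eqref{eq:H} are positive because $0<\beta<1$. We show that $H$ is a solution, that it is stabilizing, and that no other solution is stabilizing.

\emph{Step 1: $H$ is a solution.}
For $w\in\R^N$ and $u\in\R^m$, let
\begin{align}
\varphi(w,u)&=\|w-Su\|^2+\beta(w+Cu)^\top H(w+Cu)\notag\\
&=w^\top(I+\beta H)w+2w^\top Mu+u^\top Du.\label{eq:phi}
\end{align}
Insert \eqref{eq:H} in the first line. Lemma~\ref{lem:split}(iii) and $\ones^\top C=0$ give
\begin{equation}\label{eq:squares}
\begin{gathered}
\varphi(w,u)=\beta q_0(\ones^\top w)^2+\sum_{i\in\cN}\omega_iy_i^2,\\
y_i=\xi_i^\top w+(\hC u)_i.
\end{gathered}
\end{equation}
Setting $w=0$ shows that
\begin{equation}\label{eq:D}
D=\hC^\top W\hC,\qquad W=\operatorname{diag}(\omega_i).
\end{equation}
Since $\hG$ is a forest, $D\succ0$. By \eqref{eq:phi}, the minimum over $u$ is attained and equals $w^\top(I+\beta H-MD^{-1}M^\top)w$.

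We compute the same minimum from \eqref{eq:squares}. At the minimizer, the derivative with respect to $u_e$ vanishes, which says that $\omega_iy_i$ is the same at the two ends of $e$ in $\hG$. So $\omega_iy_i$ has a constant value $p_\Omega$ on each tree $\cN_\Omega$. The entries of $\hC u$ sum to zero over each tree, and therefore \eqref{eq:sums} gives
\[
\frac{p_\Omega}{\kappa_\Omega}=\sum_{i\in\cN_\Omega}y_i=\xi_\Omega^\top w.
\]
It follows that
\[
\sum_{i\in\cN_\Omega}\omega_iy_i^2=p_\Omega\sum_{i\in\cN_\Omega}y_i=\kappa_\Omega(\xi_\Omega^\top w)^2.
\]
Sum over $\Omega\in\cC$ and use $\beta q_0+\kappa_V=q_0$. The result is $\min_u\varphi(w,u)=w^\top Hw$ for every $w$. Comparing the two values of the minimum proves \eqref{eq:reduced} for $X=H$.

\emph{Step 2: $H$ is stabilizing.}
From \eqref{eq:DM} and $C=R-S$,
\begin{equation}\label{eq:MC}
M^\top C=D-S^\top R.
\end{equation}
Hence $A_HC=rCT$, where $T=D^{-1}S^\top R$. Let $\cE_a\subseteq\R^m$ be the space of vectors supported on the edges with $h(s_e)=a$. By \eqref{eq:D} and Lemma~\ref{lem:split}(ii), $D$ maps each $\cE_a$ to itself, and so does $D^{-1}$. The entry $(S^\top R)_{ef}$ vanishes unless $s_e=t_f$, so $S^\top R$ maps $\cE_a$ into $\cE_{a+1}$. No sender has height $h_{\max}$ or more. Thus $T^{h_{\max}}=0$, and $A_H^{h_{\max}}C=0$. Since $A_H-rI=-rCD^{-1}M^\top$, this proves \eqref{eq:poly}. Every eigenvalue of $A_H$ is therefore $0$ or $r<1$.

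\emph{Step 3: Uniqueness.}
This is a standard fact about Riccati equations (see, e.g.,~\cite{LR}), whose proof we include. Let $X_1,X_2$ be stabilizing solutions, and put $K_j=D_{X_j}^{-1}M_{X_j}^\top$. For every symmetric $X$, expansion gives
\begin{multline*}
(I+SK_1)^\top(I+SK_2)+A_{X_1}^\top XA_{X_2}\\
=I+\beta X-M_XK_2-K_1^\top M_X^\top+K_1^\top D_XK_2.
\end{multline*}
For $X=X_j$, $j=1,2$, the last term cancels one of the two before it, and the right side equals $X_j$ by \eqref{eq:reduced}. Subtracting, we find that $\Delta=X_1-X_2$ satisfies $\Delta=A_{X_1}^\top\Delta A_{X_2}$. Then $\Delta=(A_{X_1}^\top)^k\Delta A_{X_2}^k\to0$ as $k\to\infty$, so $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Let $J=[I\ \ 0]^\top\in\R^{(N+m)\times N}$. Then $A=rJL$, $Q=JJ^\top$, $LJ=I$, $LB=C$, and $J^\top B=-S$. Since $A=rJL$, every solution of \eqref{eq:full} has the form $P=Q+\beta L^\top XL$ with $X$ symmetric. For any $P$ of this form,
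\[
J^\top PJ=I+\beta X,\quad J^\top PB=M_X,\quad B^\top PB=D_X.
\]
The right side of \eqref{eq:full} is thus
\[
Q+\beta L^\top(I+\beta X-M_XD_X^{-1}M_X^\top)L.
\]
As $L$ has full row rank, $P$ solves \eqref{eq:full} exactly when $X$ solves \eqref{eq:reduced}. In that case $K=rD_X^{-1}M_X^\top L$, and
\[
A-BK=r(J-BD_X^{-1}M_X^\top)\,L.
\]
Multiplying the two factors in the opposite order gives $A_X$, so $A-BK$ and $A_X$ have the same nonzero eigenvalues. Theorem~\ref{thm:main} now gives the first claim and $K=-FL$.

The $N-1$ columns of $C$ are independent and orthogonal to $\ones$, so $Z$ and $Y$ are nonsingular. Finally, $LY=[Z\ \ 0]$ gives $-KY=U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Equation \eqref{eq:MC} gives $FC=r(T-I)$, an identity that~\cite{HL} uses for an example with $S^\top R=0$. Fix $f$ and put $v=t_f$. Column $f$ of $T$ is $u=D^{-1}S^\top\xi_v$. Let $y=\hat e_v+\hC u\in\R^{\cN}$. By \eqref{eq:D} and Lemma~\ref{lem:split}(iii),
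\[
\hC^\top Wy=-S^\top\xi_v+Du=0,
\]
so $\omega_iy_i$ is constant on each tree of $\hG$. The entries of $y$ sum to one on the tree containing $v$, and to zero on every other tree. Hence $y$ is positive on the former and zero elsewhere.

Delete an edge $e$ from its tree, and sum $y$ over one of the two resulting parts that does not contain $v$. The sum is $\pm u_e$. Thus $u_e\ne0$ exactly when $e$ lies in the tree containing $v$. The edge $f$ is not in that tree, because $h(s_f)=h(v)-1$. Therefore $T_{ff}=0$ and $(FC)_{ff}=-r$.
\end{proof}

\section*{Declaration on the use of artificial intelligence}
This manuscript was written by the AI system Claude. Its proofs and examples have not been checked by software.

\end{document}
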